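# Blind Network Revenue Management: The Optimal Rate for a Fixed Demand Function

Claude

*Autonomous unpublished manuscript*

**Abstract**

A seller prices $d\ge2$ products that share finite resources and does not know the demand function. Besbes and Zeevi (2012) assume that demand is invertible and $s$-smooth, with revenue concave in the demand rate. They obtain a relative revenue loss of order $n^{-s/(3s+d)}$ in a market of size $n$. Under the same assumptions we give one policy whose loss, for every demand function in the class, is of order $n^{-s/(2s+d-2)}$ up to logarithms. With two products this is the parametric rate $n^{-1/2}$. We also prove that no policy achieves a larger exponent for every demand function, whatever $d$ and $s$. The policy inverts the demand function by a bisection based on topological degree. It needs neither a Lipschitz inverse nor strong concavity.

**Keywords:** Revenue management, network, pricing, learning, minimax, Brouwer degree, curse of dimensionality.

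## 1 Introduction

### 1.1 Background and overview of the main contributions

**Background and motivation.** In the network pricing model of Gallego and van Ryzin (1997), revenue is concave in the demand rates, so the fluid problem is a convex program. A seller who does not know the demand function cannot choose demand rates directly. She chooses prices, and must learn which prices produce the rates she wants.

Besbes and Zeevi (2012) introduced this blind problem. Their rate for finite price sets has since been improved to the optimal order. For a continuum of prices, their Theorems 4 and 5 (numbered as in the June 2010 version) give the exponent $s/(3s+d)$. Later work reaches the exponent $1/2$ by adding assumptions, typically a well-conditioned Jacobian and strongly concave revenue. We ask what the original assumptions allow.

**Overview of the main contributions and qualitative insights.** The answer is
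$$\alpha=\frac{s}{2s+d-2}.$$
Theorem 1 attains this exponent uniformly over demand functions whose range contains a ball of given radius. Every admissible range contains some ball, so one policy attains it for every demand function (Corollary 1). Theorem 2 shows that $\alpha$ is optimal in both senses.

| Loss exponent (larger is better) | General | $d=2,\ s=1$ | $d=3,\ s=1$ |
|---|---|---|---|
| Besbes and Zeevi (2012) | $s/(3s+d)$ | $1/5$ | $1/6$ |
| Generic smooth bandit | $s/(2s+d)$ | $1/4$ | $1/5$ |
| This paper, upper and lower bounds | $s/(2s+d-2)$ | $1/2$ | $1/3$ |

Exactly two dimensions of the search disappear. First, revenue is price times quantity, so the price that generates a given near-optimal demand lies close to a known hyperplane. Second, an invertible demand function has nonzero degree, so observations along a cut reveal which side of the cut contains that price.

### 1.2 Related literature

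For finite price sets, Badanidiyuru et al. (2018) obtain the exponent $1/2$. Their result applied to a price grid gives $1/(d+2)$ for Lipschitz demand. This is the case $s=1$ of the generic smooth bandit exponent in the table; see Chang et al. (2025) and the references there.

Faster rates are known under stronger assumptions. Wang et al. (2014) reach $1/2$ for one product. For networks, Chen et al. (2019) approach $1/2$ for very smooth demand, and Chen and Shi (2023) obtain a dimension-free exponent. Miao and Wang (2021, 2024) and Chang et al. (2025) reach $1/2$ with constants polynomial in $d$. Miao and Wang (2024), for example, require a Lipschitz Jacobian with singular values bounded below, and smooth, strongly concave revenue. Theorem 2 shows that some additional assumption is necessary for this rate once $d\ge3$. Barakat et al. (2026) study related adversarial problems with smooth hidden convexity.

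Several of our tools come from elsewhere. Searching in demand space and converting back to prices is the approach of Chen and Shi (2023) and Miao and Wang (2021). Agarwal et al. (2013) shrink a convex region in stages, and our sampling designs are the barycentric spanners of Awerbuch and Kleinberg (2008). Bisection by degree is classical for noiseless root finding (Kearfott 1979, Chen and Deng 2008). What we add is a way to compute the degree from estimates that are accurate only at profitable prices.

Hiding a root at the end of a tube is due to Hirsch et al. (1989), and Chen and Teng (2007) prove the corresponding randomized query bound. Our planar argument uses unpredictable paths (Benjamini et al. 1998, Häggström and Mossel 1998), in the spirit of Sun and Yao (2009) and Bubeck and Mikulincer (2020). Those bounds concern exact queries and do not require injectivity, so we prove our own.

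**The remainder of the paper.** Section 2 states the model, and Section 3 gives the policy and both bounds. Section 4 adds a safeguard for very thin ranges. Proofs are in Appendices A–C.

## 2 Problem Formulation

**The model.** Product $j$ uses $a_{ij}$ units of resource $i$, where $A=[a_{ij}]$ is a nonnegative integer matrix. Prices lie in a compact convex set $\mathcal D\subset(0,\infty)^d$ with nonempty interior. At price $p$, requests arrive as a Poisson process with rate vector $\lambda(p)$. A known shut-off price $p_\infty$ stops all demand. It may belong to $\mathcal D$ or be an extra action.

In a market of size $n$ the inventory is $nx$, with $x>0$, and the season is $[0,n]$. After a change of clock, this is the same as multiplying inventory and demand by $n$ over a season of unit length. A policy is admissible if it is non-anticipating and never exceeds the inventory.

**Information structure.** Let $\|\cdot\|$ be the maximum norm and $B(y,\rho)$ its closed ball. Fix an integer $s\ge1$ and positive constants $M,m,K,L$. The seller knows only that $\lambda$ belongs to the class $\mathcal L$ defined as follows.

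i.) $\lambda$ maps $\mathcal D$ into $[0,M]^d$, and $\max_p p\cdot\lambda(p)\ge m$.

ii.) $\lambda$ has an inverse $\gamma$, its range $\mathcal Y$ is convex, and $r(y)=y\cdot\gamma(y)$ is concave.

iii.) $\lambda$ is $K$-Lipschitz. If $s\ge2$, it is $s$ times differentiable with partial derivatives of order $s$ bounded by $L$.

These are the hypotheses of Theorem 4 ($s=1$) and Theorem 5 ($s\ge2$) of Besbes and Zeevi. Let $\mathcal L(\rho)$ consist of those $\lambda\in\mathcal L$ whose range contains a ball of radius $\rho$. By invariance of domain,
$$\mathcal L=\bigcup_{\rho>0}\mathcal L(\rho).\tag{1}$$

**The full information benchmark and main objective.** Let $J_n^\pi$ be the expected revenue of a policy $\pi$, and $J_n^*$ the optimal expected revenue when $\lambda$ is known. We study the relative loss $R_n(\pi,\lambda)=1-J_n^\pi/J_n^*$.

## 3 Main Results

### 3.1 The proposed pricing policy

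We first absorb the inventory into the objective. Put
$$\omega(y)=\max\Big\{1,\max_i\frac{(Ay)_i}{x_i}\Big\},\qquad \Phi(p,y)=\frac{p\cdot y}{\omega(y)},\qquad f(p)=\Phi(p,\lambda(p)).$$
Thus $nf(p)$ is the fluid revenue from posting $p$ until time or some resource runs out. Let $F=r/\omega$ on $\mathcal Y$, and $F^*=\max F=\max f$.

Let $\bar\omega$ be the maximum of $\omega$ on $[0,M]^d$. Fix a known constant $\Lambda$ that bounds $M$, $\bar\omega$, $\bar\omega\max\Phi$, and the Lipschitz constants of the maps $\Phi(p,\cdot)$ on $[0,M]^d$. The policy has one tuning parameter $\rho\in(0,1]$. The constants $c_1,c_2,C_1$ below are fixed in the proofs.

**Estimation.** The policy keeps continuous bounds $\underline\lambda$ and $\overline\lambda$ on $\mathcal D$, whose components start at $0$ and $M$. Write
$$\hat\lambda=\underline\lambda,\qquad e(p)=\|\overline\lambda(p)-\underline\lambda(p)\|,\qquad \hat f(p)=\Phi(p,\hat\lambda(p)).$$
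For compact $S\subseteq\mathcal D$ and $\eta\le1$, the routine **Measure**$(S,\eta)$ uses a grid of closed cubes of side $h=c_1\eta^{1/s}$. For each cube $Q$ that meets $S$, it does the following.

(a) Take a basis $\phi_1,\dots,\phi_k$ of the restrictions to $S\cap Q$ of polynomials of degree less than $s$. Choose $q_1,\dots,q_k\in S\cap Q$ to maximize $|\det[\phi_i(q_j)]|$.

(b) Post each $q_j$ for $C_1\eta^{-2}\log n$ time units. Let $\tilde\lambda$ interpolate the observed rates in this basis.

(c) Componentwise, raise $\underline\lambda(p)$ to $\max_{q\in S\cap Q}\{\tilde\lambda(q)-\eta/2-K\|p-q\|\}$ wherever this is larger. Lower $\overline\lambda$ symmetrically.

**Inversion.** Given a target $y\in[0,M]^d$ and a level $v$, Algorithm 1 seeks a price with demand near $y$ and value nearly $v$ or more. It uses a point $y_0$ deep inside $\mathcal Y$, supplied by Algorithm 2, and an accuracy $\eta$ of the form $2^{-i}\rho$.

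Its basic operation is **Scan**$(S)$. For $\eta'=\rho,\rho/2,\dots,\eta$ in turn, Scan runs Measure$(S,\eta')$ and keeps in $S$ only the prices satisfying
$$\|\hat\lambda(p)-y\|\le 2\Lambda\eta'/\rho,\qquad \hat f(p)\ge v-2\Lambda\eta'/\rho.\tag{2}$$
If a price survives the last round, Algorithm 1 *succeeds*: it halts and returns that price.

**Algorithm 1: Invert$(y,v,\eta)$**

*Step 1. Initialization.* Let $j^*$ index a largest component of $y$. For $j\ne j^*$, let $I_j$ be the projection of $\mathcal D$ on coordinate $j$.

*Step 2. Bisection.* For each $j\ne j^*$, repeat the following until $I_j$ has length at most $\eta$.

(a) Let $c$ be the midpoint of $I_j$. Run Scan$(\mathcal D\cap\{p_j=c\})$.

(b) Form the continuous map
$$G(p)=\hat\lambda(p)-y-\frac{e(p)}{\rho}(y_0-y).\tag{3}$$

(c) Let $\Omega=\operatorname{int}\mathcal D\cap\{p_j<c\}$. If the Brouwer degree $\deg(G,\Omega,0)$ is defined and nonzero, keep the lower half of $I_j$. Otherwise keep the upper half.

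*Step 3. Final search.* Run Scan$(\{p\in\mathcal D:p_j\in I_j\text{ for all }j\ne j^*\})$. If nothing survives, report failure.

**Algorithm 2: $\pi(\rho)$**

*Step 1. Initialization.* Run Measure$(\mathcal D,\rho)$ and put $\hat{\mathcal Y}=\operatorname{conv}\hat\lambda(\mathcal D)$. Find $y_0$ with $B(y_0,3\rho)\subseteq\hat{\mathcal Y}$. If there is none, switch to Algorithm 3 of Section 4. Otherwise set $\epsilon=\Lambda$, $v=0$ and $E=\hat{\mathcal Y}+B(0,\rho)$.

*Step 2. Learning.* While $\epsilon>n^{-\alpha}$, do the following.

(a) Let $\eta$ be the largest number $2^{-i}\rho$ for which $\delta:=3\Lambda\eta/\rho\le\rho\epsilon/(4\Lambda^2)$.

(b) By John's theorem, choose affine coordinates in which $E$ lies between the centered Euclidean balls of radii $1$ and $d$. The *targets* are the points of $E\cap[0,M]^d$ whose new coordinates lie in $c_2\mathbb Z^d$.

(c) Run Invert$(y,v+i\epsilon/8,\eta)$ for each target $y$ and each $i=-1,\dots,7$.

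(d) Let $v'$ be the highest level at which a call succeeded, and $\hat p$ a price returned at that level. Let $H$ be the convex hull of all targets for which some call succeeded. Set
$$v\leftarrow v'-\delta,\qquad E\leftarrow H+16\Lambda(H-H),\qquad\epsilon\leftarrow\epsilon/2.$$

*Step 3. Pricing.* Post $\hat p$ for the rest of the season.

The policy switches permanently to $p_\infty$ when some resource has fewer than $\bar a=\max a_{ij}$ units left. It does the same if its bounds cross or an instruction cannot be carried out.

**Intuition.** Computing a degree seems to require accurate estimates on all of $\partial\Omega$, where most prices lose money. The last term of (3) avoids this. Where the estimate is poor, it moves the target toward $y_0$. Estimation error can then change the degree only through prices whose true demand lies between $y$ and $B(y_0,\rho)$. By convexity of $\mathcal Y$, no such price lies on $\partial\mathcal D$. By concavity, any such price on the cut passes test (2) and is measured again.

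### 3.2 Theoretical analysis

**Theorem 1.** *There is a constant $C$, depending only on $d,s,\mathcal D,A,x,M,m,K,L$, such that for all $n\ge3$ and $\rho\in(0,1]$,*
$$\sup_{\lambda\in\mathcal L(4\rho)}R_n(\pi(\rho),\lambda)\le C\Big(\frac{\log n}{\rho}\Big)^{C}n^{-s/(2s+d-2)}.$$

In view of (1), the seller need not know the radius.

**Corollary 1.** *Let $\pi_n=\pi(1/\log n)$. There is a constant $C$ such that, for every $\lambda\in\mathcal L$ and all $n\ge n_0(\lambda)$,*
$$R_n(\pi_n,\lambda)\le C(\log n)^C n^{-s/(2s+d-2)}.$$

**Proof sketch.** Ignore powers of $\log n$ and $1/\rho$. A price measured to accuracy $\eta'$ lies on a cut, and it satisfies $|\Phi(p,y)-F^*|=O(\eta')$. These are two transversal linear conditions, so only $O(\eta'^{-(d-2)/s})$ cubes are sampled. Each is sampled for time $\eta'^{-2}$ at a loss rate $O(\eta')$. A stage therefore costs $\epsilon^{-1-(d-2)/s}$, which balances $n\epsilon$ at $\epsilon=n^{-\alpha}$.

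### 3.3 Fundamental limits on achievable performance

Let $\mathbf 1$ denote a vector of ones.

**Theorem 2.** *Fix $d\ge2$ and $s\ge1$. Let $\mathcal D=[1,4]^d$, $p_\infty=4\cdot\mathbf 1$, $x>2A\mathbf 1$, $M=4$ and $m=1$. For sufficiently large $K$ and $L$, the following hold for every sequence $\{\pi_n\}$ of admissible, possibly randomized, policies.*

*(a) For each $\alpha'>\alpha$ and all large $n$, $\sup_{\lambda\in\mathcal L(1)}R_n(\pi_n,\lambda)\ge n^{-\alpha'}$. When $d=2$, the bound is $cn^{-1/2}$ for some $c>0$.*

*(b) There is a single $\lambda\in\mathcal L(1)$ such that $\limsup_n n^{\alpha'}R_n(\pi_n,\lambda)=\infty$ for every $\alpha'>\alpha$.*

**Proof sketch.** We make demand constant, up to order $\epsilon$, on a $(d-1)$-dimensional set of prices. This set is divided into $N^{d-1}$ cells, where $N\asymp\epsilon^{-1/s}$. The perturbation of order $\epsilon$ encodes a long tube, and every price away from the end of the tube loses order $\epsilon$. Finding the end requires inspecting about $N^{d-2}$ cells, for time $\epsilon^{-2}$ each. Part (b) repeats the construction in nested neighborhoods of the optimal price.

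## 4 Extensions

The test in Step 1 of Algorithm 2 can fail when the range is very thin. The following safeguard covers that case, so that $\pi(\rho)$ also improves on the guarantee of Besbes and Zeevi in the supremum over all of $\mathcal L$.

**Algorithm 3**

*Step 1. Initialization.* Set $\epsilon=\Lambda$ and take any $\hat p\in\mathcal D$.

*Step 2. Learning.* While $\epsilon>n^{-s/(2s+d-1)}$, do the following.

(a) Let $S(t)=\{p\in\mathcal D:|\Phi(p,\hat\lambda(\hat p))-\hat f(\hat p)|\le4\Lambda t\}$. Let $S'(t)$ consist of its points that have some coordinate in $\frac{t}{8\Lambda K}\mathbb Z$. Let $S$ be the union of $S(\epsilon)$ and the sets $S'(t)$ for $t=2\epsilon,4\epsilon,\ldots\le2\Lambda$.

(b) For $\eta=1,1/2,\dots$, down to the first value at most $\epsilon/(8\Lambda)$, run Measure$(S,\eta)$ and discard the prices with $\hat f(p)<\max_S\hat f-2\Lambda\eta$.

(c) Let $\hat p$ maximize $\hat f$ on $S$, and halve $\epsilon$.

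*Step 3. Pricing.* Post $\hat p$ for the rest of the season.

**Proposition 1.** *For all $n\ge3$ and $\rho\in(0,1]$, $\ \sup_{\lambda\in\mathcal L}R_n(\pi(\rho),\lambda)\le C(\rho^{-1}\log n)^Cn^{-s/(2s+d-1)}$.*

## 5 Concluding Remarks

For a fixed demand function, invertibility and concavity are worth exactly two dimensions. They give the parametric rate for two products, but not for three or more. Our bounds match in the exponent, and the factors of order $n^{o(1)}$ remain undetermined. The constants grow at least exponentially in $d$, and we make no claim that the policy is computationally efficient.

## A Preliminaries and Proofs for Section 3

**Notation.** Positive constants $c,C$ may change from line to line. We write $X\lesssim Y$ for $X\le C(\rho^{-1}\log n)^CY$. The *cost* of a time interval is the integral of $F^*-f(p(t))$ over it. Note that $F^*\ge m/\bar\omega$. Let $y^*$ maximize $F$, and put $\mathcal C(\epsilon)=\{y\in\mathcal Y:F(y)\ge F^*-\epsilon\}$.

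**Comment 1.** Since $r\ge0$ is concave and $\omega\ge1$ is convex, for $y,b\in\mathcal Y$ and $t\in[0,1]$ we have
$$F((1-t)y+tb)\ge\frac{(1-t)r(y)+tr(b)}{(1-t)\omega(y)+t\omega(b)}=(1-t')F(y)+t'F(b),$$
where $0\le t'\le\min\{1,\bar\omega t\}$. Hence $\mathcal C(\epsilon)$ is convex, and
$$F((1-t)y+tb)\ge F(y)-\Lambda t,\tag{A-1}$$
$$y^*+(t/\Lambda)(\mathcal C(\epsilon)-y^*)\subseteq\mathcal C(t\epsilon).\tag{A-2}$$

**Comment 2.** We use three standard facts (Deimling 1985, Chapter 1).

- A continuous injection from an open subset of $\mathbb R^d$ into $\mathbb R^d$ is open. Applied to $\gamma$, this gives $\lambda(\partial\mathcal D)\cap\operatorname{int}\mathcal Y=\emptyset$.
- The degree is unchanged by a homotopy that has no zero on $\partial\Omega$.
- If $\lambda$ is continuous and injective and $y\notin\lambda(\partial\Omega)$, then $\deg(\lambda-y,\Omega,0)\ne0$ exactly when $y\in\lambda(\Omega)$.

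The next three lemmas are proved in Appendix C.

**Lemma 1.** *For suitable $c_1,C_1$, the following event has probability at least $1-1/n$: we have $\underline\lambda\le\lambda\le\overline\lambda$ throughout, and $e\le\eta$ on $S$ after each completed call Measure$(S,\eta)$.*

We call this the *good event*.

**Lemma 2.** *Suppose that on the good event every instruction can be carried out and the total cost before shut-off is at most $W$. Then $R_n\le C(W+\sqrt n)/n$.*

**Lemma 3.** *Let $j^*$ index a largest component of $y\in[0,M]^d$. In a grid of side $h$, each column in direction $j^*$ has at most $C(1+t/h)$ cubes that meet $\{p\in\mathcal D:|\Phi(p,y)-F^*|\le t\}$.*

**Proof of Theorem 1.** We work on the good event. Ending a run early only lowers its cost.

**Step 1 (initialization).** The convex sets $\hat{\mathcal Y}$ and $\mathcal Y$ are within Hausdorff distance $\rho$. Comparing support functions shows that $y_0$ exists if $\lambda\in\mathcal L(4\rho)$. It also shows that $B(y_0,2\rho)\subseteq\mathcal Y$ whenever $y_0$ exists. The rest of the proof uses only this inclusion. From now on $e\le\rho$ on $\mathcal D$.

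**Step 2 (correctness of Invert).** A price that passes (2) in round $\eta'$ satisfies
$$\|\lambda(p)-y\|\le3\Lambda\eta'/\rho,\qquad f(p)\ge v-3\Lambda\eta'/\rho.\tag{A-3}$$
In particular, a returned price has $\|\lambda(p)-y\|\le\delta$ and $f(p)\ge v-\delta$.

We claim that Invert succeeds whenever $y\in\operatorname{int}\mathcal Y$ and $F(y)\ge v$. For $t\le1$, call $p$ a *$t$-witness* if $\lambda(p)=(1-t')y+t'b$ for some $t'\in[0,t]$ and $b\in B(y_0,\rho)$. The demand of a witness is interior to $\mathcal Y$, so no witness lies on $\partial\mathcal D$. By (A-1), a $t$-witness has $f(p)\ge v-\Lambda t$, and also $\|\lambda(p)-y\|\le\Lambda t$. Thus an $(\eta'/\rho)$-witness passes (2) in round $\eta'$. The price $\gamma(y)$ is a $0$-witness and passes every round.

Suppose the Scan of a cut leaves no survivor. Each $p$ on the cut was discarded in some round $\eta'$, and $e(p)\le\eta'$ from then on. So $p$ is not an $(e(p)/\rho)$-witness.

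Now consider the homotopy $(1-\sigma)(\lambda-y)+\sigma G$ for $\sigma\in[0,1]$. Write $\lambda(p)-\hat\lambda(p)=e(p)\xi/\rho$ with $\|\xi\|\le\rho$. The homotopy vanishes at $p$ only if
$$\lambda(p)=y+\frac{\sigma e(p)}{\rho}(y_0+\xi-y),$$
which makes $p$ an $(e(p)/\rho)$-witness. The boundary $\partial\Omega$ lies in the union of $\partial\mathcal D$ and the cut, so the homotopy has no zero there. By Comment 2, $\deg(G,\Omega,0)\ne0$ exactly when $\gamma(y)\in\Omega$.

Unless Invert succeeds earlier, each $I_j$ therefore contains $\gamma(y)_j$ throughout. Then $\gamma(y)$ survives the final Scan, which proves the claim.

**Step 3 (cost of Invert).** Take any target and any level $v\ge F^*-2\epsilon$. The choice of $\eta$ gives $\eta\ge c\rho^2\epsilon$. The first round of a Scan costs $\lesssim1$. In a later round $\eta'$, every remaining price satisfies (A-3) with $2\eta'$ in place of $\eta'$. Hence
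$$F^*-f(p)\lesssim\eta',\qquad|\Phi(p,y)-F^*|\lesssim\eta'.$$
Since $h=c_1\eta'^{1/s}\ge c_1\eta'$, Lemma 3 leaves $\lesssim1$ cubes in each column.

A cut is parallel to direction $j^*$, so it meets $O(h^{-(d-2)})$ columns. The set in the final Scan meets $O(1)$ columns. Measure posts only remaining prices, so the round costs $\lesssim\eta'^{-1-(d-2)/s}$. Summing over rounds and over the $O(\log(1/\eta))$ Scans, one call costs $\lesssim\epsilon^{-1-(d-2)/s}$.

**Step 4 (the outer loop).** We show by induction that each stage starts with
$$F^*-\epsilon\le v\le F^*,\qquad\mathcal C(\epsilon)\subseteq E,\qquad\operatorname{vol}E\le C_2\operatorname{vol}\mathcal C(\epsilon),\tag{A-4}$$
where $C_2\ge 2^d$ depends only on $d$ and $\Lambda$. Initially this holds because $\mathcal C(\Lambda)=\mathcal Y\subseteq E\subseteq2\mathcal Y-y_0$.

Assume (A-4), and put $\mathcal C'=\mathcal C(\epsilon/8)$. By (A-2), $\operatorname{vol}\mathcal C'\ge(8\Lambda)^{-d}C_2^{-1}\operatorname{vol}E$. The inradius of a convex body is at least its volume divided by its surface area, and surface area is monotone under inclusion. So, in the coordinates chosen by the algorithm, $\mathcal C'$ contains a Euclidean ball of radius $c_3=c_3(d,\Lambda,C_2)$ about some point $z$.

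Fix $c_2<c_3/(2\sqrt d)$. There are then $O(1)$ targets. Each point of $\frac12(z+\mathcal C')$ lies in a lattice cell whose vertices are interior to $\mathcal C'$. One of the tested levels lies in $(F^*-\epsilon/4,F^*-\epsilon/8]$, and by Step 2 all these vertices succeed at that level. Therefore
$$v'>F^*-\epsilon/4,\qquad H\supseteq\tfrac12(z+\mathcal C').$$

Since $\delta\le\epsilon/4$, we get $F^*-\epsilon/2\le v'-\delta\le f(\hat p)\le F^*$. By (A-2), $16\Lambda(H-H)\supseteq\mathcal C(\epsilon)-\mathcal C(\epsilon)$. As $z\in H\cap\mathcal C(\epsilon)$, the new $E$ contains $\mathcal C(\epsilon)$.

It remains to bound its volume. Every tested level is at least $F^*-9\epsilon/8$, so (A-3) gives $H\subseteq\mathcal C(2\epsilon)+B(0,\delta)$. By (A-2) applied to $\mathcal C(\Lambda)=\mathcal Y$, the set $\mathcal C(\epsilon)$ contains a ball of radius $\rho\epsilon/\Lambda^2\ge\delta$. Thus $H$ lies in a translate of $2\mathcal C(2\epsilon)$, and the new $E$ lies in a translate of $34\Lambda(\mathcal C(2\epsilon)-\mathcal C(2\epsilon))$.

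John's theorem gives $\operatorname{vol}(X-X)\le(2d)^d\operatorname{vol}X$ for every convex body $X$. Also $\operatorname{vol}\mathcal C(2\epsilon)\le(4\Lambda)^d\operatorname{vol}\mathcal C(\epsilon/2)$ by (A-2). So (A-4) persists with $C_2=(272d\Lambda^2)^d$.

**Step 5 (conclusion).** By Step 3, the learning stages together cost $\lesssim n^{\alpha(1+(d-2)/s)}=n^{1-\alpha}$. By Step 4, the pricing phase costs at most $n^{1-\alpha}$. Since $\alpha\le1/2$, Lemma 2 completes the proof. ∎

**Proof of Theorem 2.** Notation in this proof is local. Put $\bar d=d-1$. Let $|\cdot|$ be the Euclidean norm and $\mathbf e$ the first unit vector of $\mathbb R^{\bar d}$. A *cutoff* is a smooth function with values in $[0,1]$. A map is *radial* if it has the form $R(|u|)u/|u|$ with a strictly increasing profile $R\ge 0$.

**Step 1 (demand functions from deformations).** Write prices as $p=(p_1,2\cdot\mathbf1-q)$ and demands as $y=(2+t,2\cdot\mathbf1+z)$. Let $\chi_0$ be a cutoff equal to $1$ on $[-0.1,0.1]$ and supported in $(-0.2,0.2)$. For a small constant $a=a(d)>0$, put
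$$\kappa(t,b)=a\chi_0(t)\chi_0(b)\,b,\qquad r(y)=4d-t^2-|z|^2-\kappa(t,|z|).$$
For small $a$, the function $t^2+b^2+\kappa(t,b)$ is convex, and nondecreasing in $b\ge0$. Hence $r$ is concave.

A *deformation* is a $C^s$ map $(t,q)\mapsto g_t(q)\in\mathbb R^{\bar d}$ with these properties:

- Each $g_t$ is a homeomorphism of $\mathbb R^{\bar d}$.
- $g_t(q)=q$ unless $|t|<1/2$ and $|q|<a$.
- $|\partial_tg|\le a$, and $|g|$ is $C^s$ on $\{|t|\le0.2\}$.

The *distance* between $g$ and $g'$ is the $C^s$ norm of $g-g'$ plus the $C^s$ norm of $|g|-|g'|$ on $\{|t|\le0.2\}$.

Define $\lambda_g(p)=(2+t,2\cdot\mathbf1+z)$, where $z=g_t(q)$ and $t$ solves
$$p_1=2-t+\frac{(q-z)\cdot(2\cdot\mathbf1+z)-\kappa(t,|z|)}{2+t}.\tag{A-5}$$
The numerator vanishes for $|t|\ge1/2$, where we read the fraction as zero. For small $a$, the $t$-derivative of the fraction is at most $Ca\le1/2$ in absolute value. So $p\mapsto(t,q)$ is a $C^s$ bijection from $\mathcal D$ onto $[-2,1]^d$.

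It follows that $\lambda_g$ is a bijection onto $[0,3]^d$ with $\lambda_g(p_\infty)=0$. Multiplying (A-5) by $2+t$ gives $p\cdot\lambda_g(p)=r(\lambda_g(p))$. By implicit differentiation, all deformations within distance $1$ of a fixed one give members of $\mathcal L(1)$, for suitable $K$ and $L$.

Call a smooth deformation *flat at $q_0$* if $\max|\partial_tg|<a$ and the following holds for some $t_0\in(0.2,0.5)$. For $|t|\le t_0$ and $q$ near $q_0$, $g_t(q)$ is a radial map of $q-q_0$, independent of $t$, whose profile vanishes to infinite order at $0$.

One example is $(1-\chi)q+\chi\exp(-1/|q|)q/|q|$ with $\chi=\chi_1(t)\chi_2(|q|)$. Here $\chi_1$ is a cutoff equal to $1$ on $[-0.3,0.3]$ and supported in $(-0.5,0.5)$. The cutoff $\chi_2$ is nonincreasing, equals $1$ near $0$, and has sufficiently small support. We fix $K$ and $L$ using this example.

**Step 2 (tubes).** For $\tau\in[0,1]$, let $\Sigma_\tau$ be the self-map of the unit sphere that moves points along meridians, changing the angle $\vartheta$ from $-\mathbf e$ into $\tau\vartheta+(1-\tau)\beta(\vartheta)$. Here $\beta$ is smooth and nondecreasing, equals $\vartheta$ near $0$, and equals $\pi$ for $\vartheta\ge\pi/8$. For $\bar d=1$ this map is the identity. For $\varsigma\in[0,1]$ put
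$$\Theta_\varsigma(u)=\big(\zeta(|u|)+\varsigma\exp(-1/|u|)\big)\,\Sigma_{\varsigma+(1-\varsigma)\tau(|u|)}(u/|u|).$$
The cutoff $\zeta$ is nondecreasing, equals $0$ on $[0,1/4]$, and equals $1$ on $[1/2,\infty)$. The cutoff $\tau$ equals $0$ on $[1/4,9]$, and equals $1$ near $0$ and on $[10,\infty)$. Then $\Theta_\varsigma(u)$ is jointly smooth, and it is injective in $u$ when $\varsigma>0$.

Let $Z=(-\infty,1]\times\{\xi\in\mathbb R^{\bar d-1}:|\xi|\le1\}$ and $\iota_0(\theta,\xi)=(\theta,b(\theta)\xi)$. Here $b$ is smooth, with $b=|\theta|$ for $\theta\le-2$ and $\max\{1,|\theta|\}\le b\le2$ elsewhere. Within the ball $\{|u|\le9\}$, we have $\Theta_0=\mathbf e$ outside $\iota_0(Z)$ and near its boundary. Moreover, $\Theta_0\circ\iota_0$ does not depend on $\theta\in[-5,-2]$.

A *tube* is a smooth embedding $\iota$ of $Z$ that equals $\iota_0$ for $\theta\le-4$ and maps $\{\theta\ge-5\}$ into $\{|u|<9\}$. Compressing $[-5,1]$ into $[-5,-4]$ retracts both $\iota$ and $\iota_0$, through embeddings, to the same map. This isotopy moves only a compact part of $Z$, inside the open ball. By the isotopy extension theorem (Hirsch 1976, Chapter 8), it extends to an ambient isotopy supported in that ball.

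So there is a diffeomorphism $\Psi$ with $\Psi\circ\iota=\iota_0$, smoothly isotopic to the identity with support in $\{|u|<9\}$. The *field* of the tube is $w=\Theta_0\circ\Psi$. Within the ball, it equals $\Theta_0\circ\iota_0\circ\iota^{-1}$ on the tube and $\mathbf e$ off it.

We assemble tubes from tiles. Divide a cube of side $1/\bar d$ in $\{u_1\ge0\}$ into $N^{\bar d}$ cells. Place it so that the origin, called the *entry*, is the center of a face of a corner cell. Mark $k$ *ports* on each face between cells. A *route* starts at the entry, moves between cells through distinct ports, and ends in its *last cell*. If $\bar d\le2$, we require that it visit no cell twice. The *pattern* of a cell records how the route pairs its ports and which strand, if any, ends there.

There are finitely many patterns. For each, fix disjoint pieces of tube in a unit cell that realize it, as follows.

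- Near a port, the piece is a standard straight cylinder. Its frame is positively oriented and depends only on the port and the direction of travel.
- Elsewhere the piece avoids the boundary of the cell.
- A strand that ends does so with a scaled translate of $\iota_0|_{\theta\ge-2}$.

Disjoint arcs exist by general position when $\bar d\ge3$, and there is only one arc otherwise. The end frames can be joined because matrices of positive determinant form a connected group.

Scale these pieces into the cells. Connect the entry to $\iota_0$ by a funnel $(\theta,\tilde b(\theta)\xi)$, $-4\le\theta\le0$, where $\tilde b\ge c/N$ has derivatives bounded uniformly in $N$. Reparametrizing the length gives a tube, and the choice of reparametrization does not affect the field. The field has three properties:

- In each cell it depends only on the pattern. Outside the cube it does not depend on the route.
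- $|w|=1$ outside the last cell.
- $w$ and $|w|$ have $C^s$ norms at most $C_kN^s$.

**Step 3 (inserting a field).** Let $g$ be flat at $q_0$, and put $u=(q-q_0)/\mu$. For small $\mu$, $g_t(q)$ is a radial map $O(u)$ on $\{|u|\le11,\ |t|\le t_0\}$. Fix $0.2<t_1<t_2<t_3<t_0$ and three cutoffs:

- $\psi_0(t)$ equals $1$ for $|t|\le t_1$ and $0$ for $|t|\ge t_2$.
- $\psi_1(t)$ equals $0$ for $|t|\le t_3$ and $1$ for $|t|\ge t_0$.
- $\chi(|u|)$ is nonincreasing, equals $1$ for $|u|\le10$, and equals $0$ for $|u|\ge11$.

Define
$$g^w=(1-\chi)g+\chi\,(\epsilon\psi_0w+\psi_1g).$$

*Claim.* Fix a tolerance. For each sufficiently small $\mu$ there is $c_k>0$ such that the following holds whenever $\epsilon\le c_kN^{-s}$. For every route, $g^w$ is a uniform limit of flat deformations that lie within the tolerance of $g$ and equal $g$ for $|u|\ge11$.

To prove this, write $g^w-g=\epsilon\chi\psi_0w-\chi(1-\psi_1)O$. By flatness, the second term tends to $0$ in $C^s$ as $\mu\to0$. The first has norm at most $C_k'\epsilon(N/\mu)^s$. For $|t|\le0.2$ we have
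$$|g^w|=(1-\chi)|g|+\epsilon\chi|w|,\tag{A-6}$$
so the same bounds apply to $|g^w|-|g|$. Thus $g^w$ is as close to $g$ as we wish. In particular $\max|\partial_tg^w|<a$.

To restore injectivity, join $G_0=\Theta_\varsigma\circ\Psi$ to $G_1=O$ by a smooth family $G_\sigma$. First undo $\Psi$, then raise the index of $\Sigma$ to $1$, and finally interpolate the two radial profiles linearly. Each $G_\sigma$ maps $\{|u|\le10\}$ bijectively onto a centered ball and is radial on the shell $10\le|u|\le11$.

Let $\sigma(t)$ be a cutoff equal to $0$ for $|t|\le t_2$ and $1$ for $|t|\ge t_3$. For $|t|\le t_0$ set
$$\tilde g=(1-\chi)g+\chi\,\psi\, G_{\sigma(t)},\qquad\psi=\varsigma'+(1-\varsigma')(\epsilon\psi_0+\psi_1),$$
and set $\tilde g=g$ otherwise. For small $\epsilon$ and $\varsigma'>0$ we have $\psi|G_{\sigma(t)}|\le|O|$ on the shell. The profile of $\tilde g_t$ is then strictly increasing there, so $\tilde g_t$ is a homeomorphism.

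Near $u=\Psi^{-1}(0)$, the map $\Psi$ is a translation followed by a dilation. So $\tilde g$ has the required radial form there for $|t|\le t_1$. Letting $\varsigma'\to0$ and then $\varsigma\to0$ gives $\tilde g\to g^w$ in our distance. This proves the claim.

**Step 4 (loss and information).** Equation (A-5) involves one $q$ at a time. It therefore defines a demand function $\lambda_w$ from $g^w$ for any measurable $w$ with $|w|\le1$, and the identity $p\cdot\lambda_w=r(\lambda_w)$ still holds. Say that a price lies in a cell if its coordinate $u$ does. For small $\epsilon$, (A-6) and the definition of $r$ show that the field of a route satisfies
$$4d-p\cdot\lambda_w(p)\ge a\epsilon\quad\text{outside the last cell}.\tag{A-7}$$

For two fields, $\lambda_w(p)=\lambda_{w'}(p)$ whenever $w(u)=w'(u)$. Where the demands differ, they differ by $O(\epsilon)$ and all rates are at least $1$. The Kullback–Leibler divergence between point processes with rates $\lambda$ and $\lambda'$ is
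$$\mathbb E\int\sum_j\big(\lambda_j\log(\lambda_j/\lambda'_j)-\lambda_j+\lambda_j'\big)\,dt,$$
with the expectation taken under $\lambda$ (Brémaud 1981).

Rescale time by $C_3\epsilon^2$, so that the season has length $B=C_3n\epsilon^2$. For suitable $C_3$,
$$\mathrm{KL}(\mathbb P_w\,\|\,\mathbb P_{w'})\le\mathbb E_w[\text{time spent in cells where }w\ne w'].\tag{A-8}$$
The same bound holds if a field is switched at a stopping time. The next lemma is proved in Appendix C.

**Lemma 4.** *Let $\bar d\ge2$ and $\delta\in(0,1)$. There are $k$ and an increasing sequence of sizes $N$, with consecutive ratios tending to $1$, for which the following holds. If $1\le B\le N^{\bar d-1-\delta}$, then for every policy there is a route under which the expected time in the last cell is at most $3B/4$. For $\bar d=1$, the same conclusion holds with $N=2$ and $B\le1/8$.*

For $d\ge3$, take $\epsilon=c_kN^{-s}$, where $N$ is the least size in the sequence with $B\le N^{d-2-\delta}$. Then $B\to\infty$ and $\epsilon\asymp n^{-s/(2s+d-2-\delta)}$. For $d=2$, take $\epsilon=cn^{-1/2}$. In the original time scale, let
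$$\mathcal G_n(\lambda)=\frac1n\,\mathbb E\int_0^n\big(4d-p(t)\cdot\lambda(p(t))\big)\,dt$$
under the policy $\pi_n$. By (A-7) and Lemma 4, $\mathcal G_n(\lambda_w)\ge a\epsilon/4$ for some route.

The functional $\mathcal G_n$ is continuous under uniform convergence. Indeed, the runs under $\lambda$ and $\lambda'$ can be coupled to differ with probability at most $nd\sup\|\lambda-\lambda'\|$. Since $\delta$ is arbitrary, the claim of Step 3 gives the following.

(∗) Fix a deformation $g$ flat at $q_0$, a tolerance, a ball about $q_0$, and $\alpha'>\alpha$. For all large $n$, there is a flat $\tilde g$ within the tolerance of $g$, equal to $g$ outside the ball, with $\mathcal G_n(\lambda_{\tilde g})>n^{-\alpha'}$. Its flat point is interior to the ball. For $d=2$, the bound is $cn^{-1/2}$.

Because $x>2A\mathbf1$, posting the price with demand $2\cdot\mathbf1$ causes a stock-out with exponentially small probability. So $4dn-C\le J_n^*\le4dn$, and $R_n\ge(\mathcal G_n-C/n)/(4d)$. Applying (∗) to the example in Step 1, with a slightly smaller $\alpha'$, proves (a).

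**Step 5 (a single demand function).** Apply (∗) repeatedly, with $\alpha'=\alpha+1/i$ at the $i$th application. This gives deformations $g^i$ and sizes $n_i\uparrow\infty$. Take the closed balls $U_i$ to be nested, with radii tending to $0$. Take the tolerances to have sum below $1$, and small enough to preserve all earlier strict inequalities.

The sequence converges in our distance to a map $g$. For $j\ge i$, the bijections $g_t^j$ and $g_t^{i}$ agree outside $U_i$, so they map $U_i$ onto the same compact set. The limit $g_t$ also agrees with $g_t^i$ outside $U_i$ and maps $U_i$ onto that set. Of any two distinct points, at most one lies in $U_i$ when $i$ is large. Hence $g_t$ is bijective, and $g$ is a deformation.

By continuity, $\mathcal G_{n_i}(\lambda_g)\ge n_i^{-\alpha-1/i}$ for every $i$. This proves (b). ∎

## B Proofs for Section 4

**Proof of Proposition 1.** Work on the good event. If $y_0$ is found, the cost bound in the proof of Theorem 1 applies. Otherwise, we show that each stage of Algorithm 3 starts with $f(\hat p)\ge F^*-\epsilon$ and $e(\hat p)\le\epsilon$. This holds initially.

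Let $w=\|\lambda(\hat p)-y^*\|$, and consider the curve
$$\gamma\big(y^*+\theta(\lambda(\hat p)-y^*)\big),\qquad0\le\theta\le1/(4\Lambda).$$
By (A-2), $f\ge F^*-\epsilon/4$ along it. Each of its points satisfies
$$|\Phi(p,\hat\lambda(\hat p))-\hat f(\hat p)|\le\Lambda(w+\epsilon)+\epsilon+\Lambda\epsilon\le4\Lambda\max\{w,\epsilon\}.$$

If $w\le\epsilon$, the curve lies in $S(\epsilon)$. Otherwise choose $t=2^i\epsilon$ with $t/2<w\le t$. By the Lipschitz condition, the endpoints of the curve are more than $t/(8\Lambda K)$ apart, so it meets $S'(t)$. In both cases $\max_Sf\ge F^*-\epsilon/4$.

A maximizer of $f$ on $S$ is never discarded. So the survivors of round $\eta$ have $F^*-f\le\epsilon/4+4\Lambda\eta$. After the last round, the new $\hat p$ has $F^*-f(\hat p)\le\epsilon/4+2\Lambda\eta\le\epsilon/2$ and $e(\hat p)\le\epsilon/2$. This completes the induction.

Every grid used in the stage has side $h\ge c\epsilon$. On $S(t)$ we have $|\Phi(p,\hat\lambda(\hat p))-F^*|\le6\Lambda t$. If $t=\epsilon$ or $t\le h$, Lemma 3 shows that $S(t)$ meets $O(h^{-(d-1)})$ cubes.

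For larger $t$, the same lemma covers $S'(t)$ by the boundaries of $O(t^{-(d-1)})$ cubes of side $t/(8\Lambda K)$. Each such boundary meets $O((t/h)^{d-1})$ cubes of side $h$. Thus $S$ meets $\lesssim h^{-(d-1)}$ cubes, and the stage costs $\lesssim\epsilon^{-1-(d-1)/s}$. Summing over stages, adding the pricing phase and applying Lemma 2 gives the result. ∎

## C Proofs of Auxiliary Results

**Proof of Lemma 1.** Let $k_0$ be the dimension of the space of polynomials of degree less than $s$. Consider the run with inventory ignored, of which the actual run is an initial segment. For large $C_1$, the Poisson Chernoff bound shows that each posting estimates its rate vector within $\eta/(4k_0)$, except with conditional probability $n^{-2}$. At most $n$ postings are completed, so all are accurate with probability at least $1-1/n$.

By Cramer's rule and maximality of the determinant, the Lagrange functions of $q_1,\dots,q_k$ are bounded by $1$ on $S\cap Q$. By Taylor's theorem, or the Lipschitz condition if $s=1$, some polynomial of degree less than $s$ is within $Ch^s$ of $\lambda$ there. Interpolation reproduces that polynomial. Hence, for small $c_1$,
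$$\|\tilde\lambda-\lambda\|\le(1+k_0)Ch^s+\eta/4\le\eta/2\quad\text{on }S\cap Q.$$
Both assertions now follow from the update rule and the Lipschitz condition. ∎

**Proof of Lemma 2.** For any admissible policy, let $\theta n$ be the expected time spent at prices in $\mathcal D$. Let $\bar y\in\mathcal Y$ be the mean demand rate over that time. Then $\theta\le1$ and $\theta A\bar y\le x$, so $\theta\le1/\omega(\bar y)$. By Jensen's inequality the revenue is at most $n\theta r(\bar y)\le nF^*$. Thus $J_n^*\le nF^*$.

Now let $\tau\le n$ be the time at which our policy stops selling. Since $r=\omega F$,
$$J_n^\pi\ge F^*\,\mathbb E\int_0^\tau\omega(\lambda(p(t)))\,dt-\bar\omega\,\mathbb E\int_0^\tau(F^*-f(p(t)))\,dt.$$
The last expectation is at most $W+C$.

Let $X_i$ be the cumulative consumption of resource $i$ minus its compensator. This is a martingale with $\mathbb E|X_i(\tau)|\le C\sqrt n$. On the good event, either $\tau=n$ or some resource $i$ has consumption above $nx_i-\bar a$. In both cases,
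$$\int_0^\tau\omega(\lambda(p(t)))\,dt\ge n-\sum_i\frac{\bar a+|X_i(\tau)|}{x_i}.$$
Hence $J_n^\pi\ge nF^*-C(W+\sqrt n)$, and we divide by $nF^*\ge nm/\bar\omega$. ∎

**Proof of Lemma 3.** If $t>F^*/2$, the bound holds because $\mathcal D$ is bounded. Otherwise, if the set is nonempty, then $p\cdot y\ge F^*/2$ for some $p\in\mathcal D$, so $y_{j^*}\ge c$. The linear function $\Phi(\cdot,y)$ then has bounded coefficients, and its coefficient in direction $j^*$ is bounded below. Within one column, the coordinate $p_{j^*}$ therefore varies by at most $C(t+h)$ over the set. ∎

**Proof of Lemma 4.**

**Case 1: $\bar d=1$.** Take the two routes that end in the two cells. By (A-8) and Pinsker's inequality, their laws are within total variation distance $1/4$. The two expected fractions of time spent in the respective last cells therefore sum to at most $5/4$.

**Case 2: $\bar d\ge3$.** Let $V=\lceil N^{\bar d-1-\delta/2}\rceil$. Let $X_0$ be the entry, and let $X_1,\dots,X_V$ be independent uniform points of the cube. *Leg $i$* is the path of cells from $X_{i-1}$ to $X_i$ that corrects the coordinates in order. Label it by the pair $(X_{i-1},X_i)$.

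Each leg after the first visits a given cell with probability at most $\bar dN^{1-\bar d}$. The even legs are independent, and so are the odd legs. Leaving out the first leg, the chance that $k'$ legs of one parity visit a given cell is at most $(2\bar dN^{-\delta/2})^{k'}$. Take $k'>2\bar d/\delta$ and $k=2k'$. By a union bound, with probability $1-o(1)$ no cell is visited by more than $k$ legs. Call such an outcome *regular*.

We assign a field to any set of labeled legs by a local rule. On each face, give ports to the crossing legs in the lexicographic order of their labels. Within a cell, join legs that share an endpoint, and attach the leg starting at $X_0$ to the entry. If this gives a legal pattern, use its tile. Otherwise use the constant $\mathbf e$. The field in a cell depends only on the set of legs that visit it. For a regular outcome, the full set of legs gives the field $w$ of a route that ends in the cell of $X_V$.

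Choose $2\le i<j\le V$ uniformly, and let $w'$ be the field obtained by deleting legs $i$ and $j$. Given a regular outcome, each cell is altered with probability at most $2k/(V-1)$. By (A-8), the average of $\mathrm{KL}(\mathbb P_w\|\mathbb P_{w'})$ over $(i,j)$ is at most $2kB/(V-1)=o(1)$.

Now exchange the blocks $(X_i,\dots,X_{j-1})$ and $(X_j,\dots,X_V)$, and replace $j$ by $i+V-j+1$. This preserves the joint law of the points and indices. It also preserves the set of remaining legs, and hence $w'$. It interchanges the points $X_{j-1}$ and $X_V$.

Under $w'$, the cells of these two points therefore receive the same time on average. They coincide with probability $N^{-\bar d}$, so that average is at most $(1/2+o(1))B$. By Pinsker's inequality, the same bound holds under $w$, averaged over regular outcomes. Some regular outcome thus gives the required route.

**Case 3: $\bar d=2$.** Fix an integer $I>2/\delta$. Take $k=1$ and $N=b^I+1$, where the integer $b$ tends to infinity.

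For each $j=0,\dots,I-1$, attach an independent uniform variable on $[0,1/I]$ to every interval $[ib^j,(i+1)b^j)$. Let $Y(0)=0$, and let the slope of $Y$ at a point be the sum of the $I$ variables whose intervals contain it. Number the rows from $0$. In column $l=1,\dots,b^I$, the route climbs from row $\lfloor Y(l-1)\rfloor$ to row $\lfloor Y(l)\rfloor$ and then moves right. It ends on entering column $N$.

Let $\mathcal F_l$ be generated by the variables whose intervals start before $l$. Let $w_l$ be the field $w$ with all columns beyond $l$ replaced by $\mathbf e$. This field is $\mathcal F_l$-measurable.

Suppose that $j<I$ and $b^j$ divides $l$. For any cell in a column beyond $l+b^j$,
$$\mathbb P(\text{the route visits the cell}\mid\mathcal F_l)\le2Ib^{-j}.\tag{C-1}$$
Indeed, a visit confines the value of $Y$ at the left edge of that column to an interval of length $2$. That value contains a summand that is uniform on $[0,b^j/I]$ and independent of $\mathcal F_l$ and of the other summands.

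Let $T_l(t)$ be the time spent up to $t$ in cells of the route beyond column $l$. Put
$$\beta=\frac1{9I^2},\qquad\beta_j=2^{j-I}\beta,\qquad B_j=\frac1b\Big(\frac b{\log b}\Big)^j,\qquad P_j=\sup\mathbb P\big(T_{l+b^j}(B_j)\ge\beta_j\big).$$
The supremum is over multiples $l$ of $b^j$ with $0\le l\le b^I-b^j$, and over randomized policies that may depend on $\mathcal F_l$. For large $b$ we have $P_0=0$. We claim that
$$P_{j+1}\le P_j+\sqrt\beta+o(1).\tag{C-2}$$

Fix $l$ and a policy as in the definition of $P_{j+1}$, and run it until time $B_{j+1}$. Put $l_i=l+ib^j$ for $0\le i\le b$. Let $\tau_i$ be the time at which $T_{l_i}$ reaches $\beta_{j+1}$, or $\infty$ if it does not. These times are nondecreasing in $i$. For $1\le i<b$ define
$$E_i=\{\tau_{i+1}\le B_{j+1},\ \ \tau_{i+1}\le\tau_{i-1}+B_j\}.$$
On $\{\tau_b\le B_{j+1}\}$, the differences $\tau_{i+1}-\tau_{i-1}$ sum to at most $2B_{j+1}$. So at most $2b/\log b$ of the events $E_i$ fail there. To prove (C-2), it therefore suffices to show that $\mathbb P(E_i)\le P_j+\sqrt\beta+o(1)$ uniformly in $i$.

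Let $\sigma$ be the time at which $T_{l_{i-1}}-T_{l_i}$ reaches $\beta_{j+1}$, capped at $B_{j+1}$. Consider a modified experiment that uses $w_{l_{i-1}}$ until $\sigma$ and $w$ afterwards. Its first part is an initial segment of a run under $w_{l_{i-1}}$. Given $\mathcal F_{l_{i-1}}$, that run is independent of the route. Hence (C-1) gives
$$\mathbb E\,T_{l_i}(\sigma)\le2Ib^{-j}B_{j+1}=o(1).$$
By (A-8), the mean divergence of the modified experiment from the true one is at most $\mathbb E\,T_{l_{i-1}}(\sigma)\le\beta+o(1)$. For large $b$, probabilities in the two experiments thus differ by at most $\sqrt\beta$.

In the modified experiment, $T_{l_i}(\sigma)<\beta_j$ with probability $1-o(1)$. Suppose that this event and $E_i$ both occur. Then $\sigma<\tau_{i+1}\le B_{j+1}$, so $\sigma$ was not capped, and consequently $\sigma\ge\tau_{i-1}$. It follows that $T_{l_{i+1}}$ grows by at least $\beta_{j+1}-\beta_j=\beta_j$ within $B_j$ time units after $\sigma$.

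The history up to $\sigma$ can be simulated from $\mathcal F_{l_i}$ and independent randomness. The continuation is therefore one of the policies in the definition of $P_j$, and this growth has probability at most $P_j$. This proves (C-2).

Iterating gives $P_I\le I\sqrt\beta+o(1)\le1/2$. For large $b$ we also have $B\le N^{1-\delta}\le B_I$. The last cell lies beyond column $b^I$, so with probability at least $1/2$ it receives less than $\beta\le B/2$ time. Its expected time is at most $3B/4$ on average over routes, and hence for some route. ∎
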